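\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bdiag}{\operatorname{bdiag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gf}{\beta^{\mathrm{gf}}}

\title{Error dynamics of random reshuffling for least squares regression:\\ gradient flow up to the batch leverage}
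\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the mean iterate of mini-batch gradient descent with random reshuffling to gradient flow, for least squares regression with arbitrary data. Lok, Sonthalia and Rebrova described this iterate through a matrix $Z$ that averages over all orders of the mini-batches, and recovered gradient flow as the step size tends to zero. We prove that the two agree up to a relative error $C\ell$ at every epoch, where $\ell$ is the largest ridge leverage of a mini-batch. The step size may be any fixed fraction of the stability threshold of a single update. The constant $C$ depends only on this fraction, and not on the data, the dimension, the number of batches or the number of epochs. After one epoch, a lower bound of the same order holds for every data set. As consequences, we determine every eigenvalue of $Z$ up to a factor $1+C\ell$, compute the step size-dependent limit up to an error of order $\ell^2$, and show that its risk is at most $1+C\ell^2$ times that of least squares.
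\end{abstract}

\section{Introduction}

Large models are usually trained by cutting the data into mini-batches and passing through them once per epoch in a fresh random order, a scheme known as \emph{random reshuffling}. Much of the theory of implicit regularization concerns a simpler process, \emph{gradient flow}. To use this theory, one needs to know how far apart the two processes are.

For least squares regression with $B$ mini-batches and step size $\alpha$, Lok, Sonthalia and Rebrova~\cite[Theorem~3.3]{LSR} gave an exact formula for the mean iterate, under a hypothesis on the ranges of two matrices. It is the formula for full-batch gradient descent with the sample covariance $W$ replaced by a matrix $Z$, a non-commutative polynomial of degree $B$ in the mini-batch covariances $W_1,\dots,W_B$. For general data, their comparison with gradient flow rests on the expansion $Z=W+O(\alpha)$. This is accurate when an \emph{entire epoch} is a small step, that is, when $B\alpha\max_b\norm{W_b}\ll1$. Each update is stable, however, as soon as $\alpha\max_b\norm{W_b}<2$.

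In this paper, we evaluate the formula throughout this larger range. The answer involves only the full data matrix, and the partition into mini-batches enters through a single error parameter $\ell$, the largest ridge leverage of a mini-batch. This parameter is at most $\alpha\max_b\norm{W_b}$. It is also small for large steps, provided that no mini-batch dominates a direction of the data.

\paragraph{Contributions.}
Below, $C$ depends only on the distance from $\alpha\max_b\norm{W_b}$ to $2$.
\begin{itemize}
\item \textbf{Explicit error dynamics.} The mean iterate after $k$ epochs is a generalized ridge estimator. Its regularizer differs from that of gradient flow at time $t=B\alpha k$ by at most $C\ell/t$ (Theorem~\ref{thm:main}). For $k=1$ this is optimal up to a constant on every data set, and the threshold $2$ cannot be raised (Proposition~\ref{prop:sharp}). The range hypothesis of~\cite{LSR} holds automatically, and $Z$ equals $(I-e^{-B\alpha W})/(B\alpha)$ up to a factor $1+C\ell$ in the Loewner order (Corollary~\ref{cor:Z}).
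\item \textbf{The step size-dependent limit.} The fitted values of the limit differ from those of least squares by at most $C\ell$ times the norm of the residual. We give the leading term of the difference, with a remainder of order $\ell^2$ (Theorem~\ref{thm:limit}).
\item \textbf{Effects on generalization.} For every test covariance and every epoch, the variance is within a factor $1+C\ell$ of that of gradient flow, and the bias obeys a corresponding additive bound. The limiting risk is between $1$ and $1+C\ell^2$ times the risk of least squares (Theorem~\ref{thm:risk}).
\end{itemize}

\subsection{Related works}

In this discussion, $\varepsilon:=\alpha\max_b\norm{W_b}$.

\paragraph{Gradient flow and small steps.}
The interpretation of gradient flow as generalized ridge regression appears in Ali, Kolter and Tibshirani~\cite{AKT}. The first-order effect of reshuffling for small steps was found by G\"urb\"uzbalaban, Ozdaglar and Parrilo~\cite{GOP} and, in the form of a modified loss, by Smith et al.~\cite{SDBD}. Beneventano~\cite{Ben} studies the mean drift over longer epochs. These three works treat general losses. We restrict to least squares and obtain errors that are uniform in the data, in $B$ and in time.

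\paragraph{The expected epoch matrix.}
Ahn, Yun and Sra~\cite{AYS} expanded $I-B\alpha Z$ around the exponential series for small steps. The closest result that we know is due to X.~Liu~\cite{XLiu}, who expands this matrix around $e^{-B\alpha W}$, bounds the terms in powers of $B\varepsilon^2$, and obtains $\norm{I-B\alpha Z-e^{-B\alpha W}}\le1/255$ for $\varepsilon\le1/(16\sqrt B)$. Corollary~\ref{cor:Z} gives the bound $C\ell\le C\varepsilon$ with no restriction involving $B$. Our correction term $Q_1$ is the sample-space form of the first pairing term in that expansion. The aim of~\cite{XLiu}, as of~\cite{Peng,Zhong}, is an exact inequality between spectral norms, which we do not address. Sun, Luo and Ye~\cite{SLY} studied the matrix $Q$ defined below for randomly permuted coordinate descent and ADMM, using a leave-one-out induction. For scalars $a_b\in[0,1]$, the comparison of $\prod_b(1-a_b)$ with $e^{-\sum_b a_b}$ at the scale of the leverage follows from the Poisson approximation bound of Barbour and Hall~\cite{BH}.

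\paragraph{SGD with large steps.}
For smooth convex losses, Z.~Liu~\cite{ZLiu} bounds the objective gap of the averaged iterate when $\varepsilon$ is of constant order. Chen and Zhang~\cite{CZ} treat the last iterate, up to logarithms. These results concern the random iterates. Applied to the mean limit for least squares, they give a relative error of order $\min\{\sqrt\varepsilon,\varepsilon\sqrt B\}$ in the fitted values, where Theorem~\ref{thm:limit} gives $\ell\le\varepsilon$. Our Lemma~\ref{lem:crude} uses the stability argument that underlies this literature~\cite{HRS,NJN}.

\section{Model}

Let $X\in\R^{n\times p}$ and $y\in\R^n$ be arbitrary, and split their rows into $B$ mini-batches $(X_b,y_b)$ of equal size. Put
\[
W_b:=\tfrac Bn X_b\tr X_b,\qquad W:=\tfrac1nX\tr X,\qquad G:=\tfrac1nXX\tr .
\]
Starting from $\beta_0$, each epoch draws an independent uniform permutation $\tau$ and performs the updates
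\[
\beta\leftarrow\beta+\tfrac{B\alpha}{n}X_b\tr(y_b-X_b\beta),\qquad b=\tau(1),\dots,\tau(B).
\]
The \emph{mean iterate} $\bar\beta_k$ is the expectation over the permutations after $k$ epochs. We write $h:=B\alpha>0$ and $t_k:=kh$. Unless stated otherwise, we assume that
\begin{equation}\label{eq:step}
\alpha\max_b\norm{W_b}\le2-\delta\qquad\text{for some }\delta\in(0,1].
\end{equation}
Norms are Euclidean or spectral. The letters $C$ and $c$ denote positive constants that \emph{depend only on $\delta$} and may change between occurrences. The \emph{batch leverage} is
\begin{equation}\label{eq:ell}
\ell:=\max_b\big\lVert X_b\big(X\tr X+\tfrac nhI\big)^{-1}X_b\tr\big\rVert .
\end{equation}
It is at most $\alpha\max_b\norm{W_b}$, and also at most $\max_b\norm{X_b(X\tr X)^\dagger X_b\tr}\le1$.

We recall the result that we improve. Let $\Pi_b$ be the expected product of the factors $I-\alpha W_j$ that precede batch $b$ in an epoch. Let $\widetilde X$ have blocks $X_b\Pi_b$, and let $Z:=\frac1n\widetilde X\tr X$. If $y=X\beta_*+\eta$ and $\Range(\widetilde X\tr)\subseteq\Range(Z)$, then~\cite[Theorem~3.3]{LSR} states that
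\begin{equation}\label{eq:LSR}
\bar\beta_k-\beta_*=(I-hZ)^k(\beta_0-\beta_*)+\tfrac1n\big[I-(I-hZ)^k\big]Z^\dagger\widetilde X\tr\eta .
\end{equation}

Gradient flow is the solution of $\dot\beta=\frac1nX\tr(y-X\beta)$ started at $\beta_0$. It can be written as
\begin{equation}\label{eq:gf}
\gf(t;y)=\beta_0+\tfrac1nX\tr\big(G+\Lambda(t)\big)^{-1}(y-X\beta_0),\qquad \Lambda(t):=\frac{G}{e^{tG}-I},
\end{equation}
where $\Lambda(t)$ acts as $1/t$ on the nullspace of $G$. Note that $0\prec\Lambda(t)\preceq I/t$.

\paragraph{Outline.}
Section~\ref{sec:analysis} begins with an estimate for one epoch. It then treats the training dynamics, the generalization error, and the size of $\ell$ for random data. The proofs are in the appendices.

\section{Analysis of the mean iterate}\label{sec:analysis}

It is convenient to work with $n\times n$ matrices. Let $P_b$ be the coordinate projection of $\R^n$ onto the rows of batch $b$, and let $\bdiag(A):=\sum_bP_bAP_b$. Define
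\[
K:=hG,\qquad L_\tau:=\sum_{i>j}P_{\tau(i)}KP_{\tau(j)},\qquad Q:=\E_\tau\big[(I+L_\tau)^{-1}\big].
\]

\begin{lemma}\label{lem:Q}
For any step size, $Q$ is symmetric, $\bdiag(Q)=I$, $\widetilde X=QX$, and $Z=\frac1nX\tr QX$. Moreover,
\begin{equation}\label{eq:rec}
\bar\beta_{k+1}=\bar\beta_k+\tfrac hnX\tr Q(y-X\bar\beta_k).
\end{equation}
\end{lemma}

\begin{example}[Two batches]\label{ex:two}
If $B=2$, then $Q=I-\frac12(P_1KP_2+P_2KP_1)$. If also $n=2$ and $p=1$, put $a_b=\alpha W_b$. Then $hZ=a_1+a_2-a_1a_2$, and $\widetilde X$ has entries $X_1(1-a_2/2)$ and $X_2(1-a_1/2)$.
\end{example}

Gradient flow at the times $t_k$ satisfies~\eqref{eq:rec} with $Q$ replaced by the first of the two matrices
\[
Q_0:=\int_0^1e^{-tK}\,dt,\qquad
Q_1:=\int_0^1\!\!\int_0^t e^{-(1-t)K}\bdiag\big(Ke^{-(t-s)K}\big)e^{-sK}\,ds\,dt .
\]
The next estimate is the technical core of the paper. Since $\norm K$ can be of order $B$, the two factors $I+K$ make it much stronger than a bound on $\norm{Q-Q_0}$.

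\begin{proposition}[One epoch]\label{prop:one}
We have
\[
\norm{(I+K)(Q-Q_0)(I+K)}\le C\ell,\qquad \norm{(I+K)(Q-Q_0-Q_1)(I+K)}\le C\ell^2 .
\]
\end{proposition}

The proof, in Appendix~\ref{app:one}, gives each mini-batch its own complex step size. The mean iterate is affine in each of these variables and bounded on a polydisc whose radius does not depend on $B$. Parseval's identity therefore bounds all mixed derivatives of a given order at once. These derivatives solve a hierarchy of differential equations, similar to the BBGKY hierarchy of kinetic theory, in which adjacent levels are coupled with strength $\sqrt\ell$. Inserting the bounds into the hierarchy produces the powers of $\ell$.

\subsection{Training error dynamics}

Our main theorem states that random reshuffling and gradient flow have nearly the same regularizer at all times.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:step}. For every $k\ge1$, there is a symmetric matrix $\Lambda_k$, independent of $y$ and $\beta_0$, such that $G+\Lambda_k\succ0$ and
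\begin{equation}\label{eq:main}
\bar\beta_k=\beta_0+\tfrac1nX\tr(G+\Lambda_k)^{-1}(y-X\beta_0),\qquad
\norm{\Lambda_k-\Lambda(t_k)}\le\frac{C\ell}{t_k}.
\end{equation}
Furthermore, $\bar\beta_k$ is exactly gradient flow on perturbed responses:
\begin{equation}\label{eq:labels}
\bar\beta_k=\gf(t_k;y+\zeta_k),\qquad \norm{\zeta_k}\le C\ell\,\norm{(I+t_kG)^{-1}(y-X\beta_0)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last vector in~\eqref{eq:labels} is the training residual of ridge regression with penalty $1/t_k$, so the bound improves as the data are fitted. In terms of the matrices in~\eqref{eq:LSR}, we obtain the following.

\begin{corollary}\label{cor:Z}
We have $\Range(Z)=\Range(\widetilde X\tr)=\Range(X\tr)$, and $\bar\beta_k$ converges to a limit $\bar\beta_\infty$. For every $k\ge1$,
\[
(1+C\ell)^{-1}\big(I-e^{-t_kW}\big)\preceq I-(I-hZ)^k\preceq(1+C\ell)\big(I-e^{-t_kW}\big).
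\]
In particular, the $i$th largest eigenvalue of $Z$ is within a factor $1+C\ell$ of $(1-e^{-h\lambda_i(W)})/h$, for every $i$.
\end{corollary}

Thus the shrinkage of the spectrum, which~\cite{LSR} found asymptotically for fixed $p$ and numerically for two Gaussian batches, follows the law $\lambda\mapsto(1-e^{-h\lambda})/h$ on every data set with small batch leverage.

\begin{proposition}[Sharpness]\label{prop:sharp}
\begin{enumerate}
\item[(i)] For every $X$, every partition and every step size satisfying~\eqref{eq:step}, the matrix $\Lambda_1=(hQ)^{-1}-G$ of Theorem~\ref{thm:main} satisfies
\[
\frac{\delta\ell}{4t_1}\le\norm{\Lambda_1-\Lambda(t_1)}\le\frac{C\ell}{t_1}.
\]
If $X$ has rank $n$, no other matrix satisfies the identity in~\eqref{eq:main} for all $y$.
\item[(ii)] For every $\varepsilon\ge2$, there are data with $\alpha\max_b\norm{W_b}=\varepsilon$ and $Z=0$, so that Theorem~\ref{thm:main} fails. If $\varepsilon>2$, the range hypothesis of~\eqref{eq:LSR} fails as well.
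\end{enumerate}
\end{proposition}

Corollary~\ref{cor:Z} and Proposition~\ref{prop:sharp} are proved in Appendix~\ref{app:cons}.

\subsubsection{Comparison with full-batch gradient descent and other sampling schemes}

\paragraph{The limits.}
Gradient flow converges to $\widehat\beta_\infty:=\beta_0+X^\dagger(y-X\beta_0)$, with residual $r:=y-X\widehat\beta_\infty$. The limit $\bar\beta_\infty$ can differ from it and depend on the step size~\cite[Corollary~3.5]{LSR}. The next theorem gives the size and direction of the difference.

\begin{theorem}\label{thm:limit}
Define
\[
\Delta_*:=\frac1n\big(I-e^{-hW}\big)^\dagger\int_0^he^{-(h-s)W}X\tr\bdiag\big(I-e^{-sG}\big)\,r\,ds .
\]
Then
\[
\norm{X(\bar\beta_\infty-\widehat\beta_\infty)}\le C\ell\norm r,\qquad
\norm{X(\bar\beta_\infty-\widehat\beta_\infty-\Delta_*)}\le C\ell^2\norm r .
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. As $\alpha\to0$ with the data fixed, $\Delta_*=\frac\alpha2(X\tr X)^\dagger\sum_bW_bX_b\tr r_b+O(\alpha^2)$, which recovers the small-step bias of~\cite{GOP,SDBD}.

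\begin{example}[The order $\ell$ is attained]
Let $p=1$, let $n=B$ be even, and let $\alpha\le1/4$. Suppose that half of the samples equal $(x,y)=(1,2)$ and half equal $(2,-1)$. With $s=5B\alpha/2$, we have $r=y$, $\ell=4\alpha/(1+s)$, and
\[
\norm{X\Delta_*}=\frac{6\alpha}5\Big(\frac1s-\frac1{e^s-1}\Big)\norm r\ge\frac{6\alpha}{5(2+s)}\norm r\ge0.15\,\ell\norm r .
\]
The first bound of Theorem~\ref{thm:limit} therefore has the right order as $\ell\to0$, whether this occurs through $\alpha\to0$ or through $B\to\infty$.
\end{example}

\paragraph{The trajectories.}
Three further comparisons follow from Theorem~\ref{thm:main} and its proof.

\begin{remark}[Linear scaling]
By~\eqref{eq:labels}, the fitted values of $\bar\beta_k$ and $\gf(t_k;y)$ differ by $(I-e^{-t_kG})\zeta_k$. Consider two runs from $\beta_0$ that satisfy~\eqref{eq:step}, have the same product $B\alpha$, and have batch leverages $\ell$ and $\ell'$. Their mean fitted values differ by at most $C(\ell+\ell')\norm{y-X\beta_0}$ at every epoch. This extends the linear scaling rule of~\cite[Remark~3.6]{LSR} to finite steps and unbounded times.
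\end{remark}

\begin{remark}[Sampling with replacement]\label{rmk:gd}
The mean of $Bk$ updates sampled with replacement equals the result of $Bk$ full-batch steps of size $\alpha$. It also has the form~\eqref{eq:main}, with a regularizer within $C\ell/t_k$ of $\Lambda_k$; see Appendix~\ref{app:cons}.
\end{remark}

\begin{remark}[Redrawing the partition]
Suppose that each epoch uses a new i.i.d.\ partition, which satisfies~\eqref{eq:step} almost surely. Then Theorem~\ref{thm:main} holds with $\ell$ replaced by $\E\ell$. Indeed, \eqref{eq:rec} holds with $Q$ averaged over partitions. Appendix~\ref{app:main} proves the theorem using only Lemma~\ref{lem:crude} and the first bound of Proposition~\ref{prop:one}, and both are preserved by averaging.
\end{remark}

\subsection{Generalization error dynamics}

Now let $y=X\beta_*+\eta$, where $\eta$ has mean zero and covariance $\sigma^2I$ given $X$. For a test covariance $\Sigma\succeq0$, the generalization error of an estimator $\beta$ is
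\[
\mathcal R(\beta):=\E_\eta\norm{\Sigma^{1/2}(\beta-\beta_*)}^2=\Bias(\beta)+\Var(\beta),
\]
where $\Bias(\beta):=\norm{\Sigma^{1/2}(\E_\eta\beta-\beta_*)}^2$. For gradient flow, both terms are explicit:
\[
\Bias(\gf(t;y))=\norm{\Sigma^{1/2}e^{-tW}(\beta_0-\beta_*)}^2,\qquad
\Var(\gf(t;y))=\frac{\sigma^2}n\operatorname{Tr}\big(\Sigma W^\dagger(I-e^{-tW})^2\big).
\]

\begin{theorem}\label{thm:risk}
Let $\gf_k:=\gf(t_k;y)$ and $\varphi(x):=\sqrt x/(1+x)\le\frac12$. For every $\Sigma\succeq0$ and $k\ge1$,
\begin{gather*}
(1+C\ell)^{-1}\Var(\gf_k)\le\Var(\bar\beta_k)\le(1+C\ell)\Var(\gf_k),\\
\big|\Bias(\bar\beta_k)^{1/2}-\Bias(\gf_k)^{1/2}\big|\le C\ell\,\norm{\Sigma^{1/2}\varphi(t_kW)}\,\norm{\varphi(t_kW)(\beta_0-\beta_*)} .
\end{gather*}
In the limit, $\mathcal R(\widehat\beta_\infty)\le\mathcal R(\bar\beta_\infty)\le(1+C\ell^2)\,\mathcal R(\widehat\beta_\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The corresponding variance interval in~\cite[Proposition~3.11]{LSR} is limited to $B=2$ and is expressed through $Z$.

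\subsection{Asymptotic analysis}

For Gaussian features, the batch leverage is controlled by the number of batches and the effective dimension $d_h:=\operatorname{Tr}\big(\Sigma(\Sigma+h^{-1}I)^{-1}\big)\le p$.

\begin{proposition}\label{prop:gauss}
Let the rows of $X$ be i.i.d.\ $N(0,\Sigma)$, and fix the partition and the step size. There is an absolute constant $C_0$ such that for all $\nu\ge1$, with probability at least $1-2e^{-\nu}$,
\[
\ell\le C_0\Big(\frac1B+\frac{d_h+\log B+\nu}n\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. If $B\to\infty$ and $d_h/n\to0$, then $\ell\to0$ in probability. On the event that~\eqref{eq:step} holds with a fixed $\delta$, the relative errors in our theorems then vanish. This requires neither a small step size nor a bounded number of epochs, and $p$ may exceed $n$.

\section{Conclusion}

For least squares, the batch leverage measures the distance between the mean dynamics of random reshuffling and gradient flow, uniformly in time and at any fixed fraction of the stability threshold. Like~\eqref{eq:LSR}, our results concern the mean iterate and do not describe the fluctuations around it. They also do not determine the exact limiting spectrum of $Z$ when $\ell$ stays bounded away from zero, as it does for two Gaussian batches with $p$ proportional to $n$. We have not optimized the dependence of the constants on $\delta$.

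\begin{thebibliography}{SDBD21}
\bibitem[AYS20]{AYS} K.~Ahn, C.~Yun and S.~Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. \emph{NeurIPS}, 2020.
\bibitem[AKT19]{AKT} A.~Ali, J.~Z.~Kolter and R.~J.~Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.
\bibitem[BH84]{BH} A.~D.~Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem[Ben23]{Ben} P.~Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143.
\bibitem[CZ26]{CZ} Z.~Chen and Z.~Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444.
\bibitem[GOP21]{GOP} M.~G\"urb\"uzbalaban, A.~Ozdaglar and P.~A.~Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Math. Program.} 186, 2021.
\bibitem[HRS16]{HRS} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
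\bibitem[KL17]{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem[Liu26a]{XLiu} X.~Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053.
\bibitem[Liu26b]{ZLiu} Z.~Liu. Random reshuffling dominates stochastic gradient descent. \emph{COLT}, 2026. arXiv:2606.32005.
\bibitem[LSR24]{LSR} J.~Lok, R.~Sonthalia and E.~Rebrova. Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696.
\bibitem[NJN19]{NJN} D.~Nagaraj, P.~Jain and P.~Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. \emph{ICML}, 2019.
\bibitem[Pen26]{Peng} B.~Peng. A resolution of the SS--RS--GD inequalities. arXiv:2607.22620.
\bibitem[SDBD21]{SDBD} S.~L.~Smith, B.~Dherin, D.~Barrett and S.~De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
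\bibitem[SLY20]{SLY} R.~Sun, Z.-Q.~Luo and Y.~Ye. On the efficiency of random permutation for ADMM and coordinate descent. \emph{Math. Oper. Res.} 45, 2020.
\bibitem[Zho26]{Zhong} Y.~Zhong. When the noncommutative AM-GM inequality holds. arXiv:2610.04874.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendix~\ref{app:gf} collects elementary facts about gradient flow, and Appendix~\ref{app:proofs} proves the results on random reshuffling. Both use the normalization
\[
Y:=\sqrt{h/n}\,X,\qquad A_b:=Y_b\tr Y_b=\alpha W_b,\qquad S:=Y\tr Y=\sum_bA_b=hW,\qquad V:=I+S .
\]
Then $K=YY\tr$, and \eqref{eq:step} and \eqref{eq:ell} give
\begin{equation*}
0\preceq A_b\preceq(2-\delta)I,\qquad \max_b\norm{Y_bV^{-1/2}}^2=\ell\le1 .
\end{equation*}

\section{Full-batch gradient flow}\label{app:gf}

Solving the linear equation gives $\gf(t;y)=\beta_0+\frac1nX\tr\int_0^te^{-sG}ds\,(y-X\beta_0)$, which is~\eqref{eq:gf}. We will use the scalar inequalities
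\begin{equation}\label{eq:scalar}
\max\Big\{x,\,1+\frac x2\Big\}\le\frac{x}{1-e^{-x}}\le1+x,\qquad x\ge0 .
\end{equation}
The next two lemmas are standard types of estimates for linear parabolic equations. We need them along rays in complex time. For an entire vector-valued function $f$ and $\omega\in\cplx$, put
\[
\norm f_\omega^2:=\int_0^1\norm{f(\omega\rho)}^2\,d\rho .
\]

\begin{lemma}\label{lem:energy}
Let $v,g$ be entire, with $v'+Sv=g$ and $v(0)=0$. If $|\omega-1|\le\frac12$, then $\norm{V^{1/2}v}_\omega\le5\norm{V^{-1/2}g}_\omega$.
\end{lemma}

\begin{proof}
Evaluate $v$ and $g$ at $\omega\rho$. Since $\re\omega\ge\frac12$ and $|\omega|\le\frac32$,
\[
\frac{d}{d\rho}\norm v^2\le-\langle v,Sv\rangle+3\norm{V^{1/2}v}\norm{V^{-1/2}g}\le\norm v^2-\tfrac12\norm{V^{1/2}v}^2+\tfrac92\norm{V^{-1/2}g}^2 .
\]
Multiply by $e^{-\rho}$, integrate over $[0,1]$, and use $9e<25$.
\end{proof}

\begin{lemma}\label{lem:smooth}
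Let $0<\kappa\le\frac12$. Let $\psi$ be entire, with $\psi(0)=0$ and $\norm\psi_\omega\le\gamma$ whenever $|\omega-1|\le\kappa$. Then
\[
\Big\lVert(I+K)\int_0^1e^{-(1-t)K}\psi'(t)\,dt\Big\rVert\le C_\kappa\gamma,
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Take $\omega=(1+\kappa/4)e^{i\phi}$ with $|\phi|\le\kappa/4$, and integrate in polar coordinates. This shows that the area integral of $\norm\psi^2$ over the sector $\{|t|\le1+\kappa/4,\ |\arg t|\le\kappa/4\}$ is at most $\gamma^2$. The sector contains the disc of radius $\kappa/16$ around each point of $[\frac12,1]$. Cauchy's formula, averaged over radii, therefore bounds $\psi$, $\psi'$ and $\psi''$ by $C_\kappa\gamma$ on $[\frac12,1]$. Integration by parts gives
\begin{align*}
\int_0^{1/2}(I+K)e^{-(1-t)K}\psi'\,dt&=(I+K)e^{-K/2}\psi(\tfrac12)-\int_0^{1/2}(I+K)Ke^{-(1-t)K}\psi\,dt,\\
\int_{1/2}^1(I+K)e^{-(1-t)K}\psi'\,dt&=\psi'(1)-e^{-K/2}\psi'(\tfrac12)+\int_{1/2}^1e^{-(1-t)K}(\psi'-\psi'')\,dt .
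\end{align*}
Since $K\succeq0$, every matrix factor on the right is bounded by an absolute constant. Finally, $\int_0^{1/2}\norm\psi\,dt\le\gamma$ by the case $\omega=1$.
\end{proof}

\section{Technical proofs for random reshuffling}\label{app:proofs}

\subsection{Weighted epochs and the proof of Lemma~\ref{lem:Q}}

Let $t\in\cplx$, $\theta\in\cplx^B$ and $\Theta:=\sum_b\theta_bP_b$. Given $z\in\R^n$, start from $u=0$ and perform the updates
\[
q_b:=z_b-Y_bu,\qquad u\leftarrow u+t\theta_bY_b\tr q_b
\]
in the order $\tau$. The residuals satisfy $q=z-tL_\tau\Theta q$, and the output is $tY\tr\Theta q$. The mean output is therefore $Y\tr Q(t,\theta)z$, where
\begin{equation}\label{eq:expand}
Q(t,\theta):=\E_\tau\big[t\Theta(I+tL_\tau\Theta)^{-1}\big]
=\sum_{m=1}^B\frac{(-1)^{m-1}t^m}{m!}\sum_{\substack{b_1,\dots,b_m\\ \text{distinct}}}\theta_{b_1}\cdots\theta_{b_m}\,P_{b_1}KP_{b_2}\cdots KP_{b_m}.
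\end{equation}
The expansion holds because $L_\tau\Theta$ is nilpotent and $m$ given batches occur in a given order with probability $1/m!$. In the same way,
\[
M(t,\theta):=\E_\tau\prod_{i=1}^B\big(I-t\theta_{\tau(i)}A_{\tau(i)}\big)=I-Y\tr Q(t,\theta)Y .
\]
Put $N(t,\theta):=\int_0^tM(s,\theta)\,ds$. Reversing the words in~\eqref{eq:expand} shows that $Q$, $M$ and $N$ equal their transposes. They are \emph{multi-affine} in $\theta$, meaning affine in each $\theta_b$.

For a multi-affine $f$, write $f^{(b)}:=f|_{\theta_b=0}$ and $\partial_b:=\partial/\partial\theta_b$, so that $f-f^{(b)}=\theta_b\partial_bf$. Separating the first letter of each word in~\eqref{eq:expand} gives
\begin{equation}\label{eq:ids}
\partial_tQ=\sum_b\theta_bP_b\big(I-KQ^{(b)}\big),\qquad
QY=\sum_b\theta_bP_bYN^{(b)},\qquad
\partial_tN=I-\sum_b\theta_bA_bN^{(b)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
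The matrix in the lemma is $Q(1,\mathbf1)$, which is symmetric. Only the terms with $m=1$ in~\eqref{eq:expand} have diagonal blocks, so $\bdiag(Q)=I$. The $b$th block of $QX$ is
\[
X_b\sum_{m\ge0}\frac{(-1)^m}{(m+1)!}\sum_{\substack{b_1,\dots,b_m\ne b\\\text{distinct}}}A_{b_1}\cdots A_{b_m}=X_b\Pi_b,
\]
since $m$ given batches precede $b$ in a given order with probability $1/(m+1)!$. This gives the formulas for $\widetilde X$ and $Z$. An epoch started at $\beta$ moves it by the output above with $z=\sqrt{h/n}\,(y-X\beta)$. Independence of the epochs gives~\eqref{eq:rec}.
\end{proof}

\subsection{Bounds that do not use the leverage}

Let $\Omega_\kappa:=\{\theta\in\cplx^B:\max_b|\theta_b-1|\le\kappa\}$ for $0<\kappa\le1$, and let $\partial_J:=\prod_{b\in J}\partial_b$. If $f$ is a multi-affine vector-valued function and $\theta\in\Omega_{\kappa/2}$, then
\begin{equation}\label{eq:parseval}
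\sum_{J\subseteq\{1,\dots,B\}}(\kappa/2)^{2|J|}\norm{\partial_Jf(\theta)}^2=\E_\xi\norm{f(\theta+\xi)}^2\le\sup_{\Omega_\kappa}\norm f^2,
\end{equation}
where the $\xi_b$ are independent and uniform on $\{\pm\kappa/2\}$. We also note that $\omega\theta\in\Omega_\kappa$ whenever $\theta\in\Omega_{\kappa/2}$ and $|\omega-1|\le\kappa/4$.

\begin{lemma}\label{lem:apriori}
There is $\kappa=\kappa(\delta)\in(0,1]$ such that, for all $t\in[0,1]$ and $\theta\in\Omega_\kappa$,
\[
\norm{V^{1/2}Y\tr Q(t,\theta)}\le C,\qquad\norm{V^{1/2}N(t,\theta)Y\tr}\le C .
\]
\end{lemma}

\begin{proof}
Both matrices vanish at $t=0$. Call a matrix function \emph{bounded} if its norm is at most $C$ on $(0,1]\times\Omega_\kappa$ for some $\kappa=\kappa(\delta)>0$. For a multi-affine $f$ with $p$ rows, define
\[
\mathcal Df:=\sum_b\theta_bP_bY\big(f-f^{(b)}\big).
\]
For every fixed vector $x$, we have $\norm{(\mathcal Df)x}^2=\sum_b|\theta_b|^4\norm{Y_b\,\partial_bfx}^2$. Since $\norm{Y_b}^2\le2$, \eqref{eq:parseval} shows that \emph{$\mathcal Df$ is bounded whenever $f$ is}.

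Let $\theta\in\Omega_{\delta/8}$, so that $\re(1/\theta_b)\ge1-\delta/4$. For $z\in\cplx^n$, the vector $a=t\Theta(I+tL_\tau\Theta)^{-1}z$ solves $((t\Theta)^{-1}+L_\tau)a=z$. Moreover,
\begin{equation}\label{eq:symm}
L_\tau+L_\tau\tr=K-\bdiag(K)\succeq K-(2-\delta)I .
\end{equation}
Taking the real part of the inner product with $a$ gives
\[
\frac{\delta}{4t}\norm a^2+\frac12\norm{Y\tr a}^2\le\norm a\norm z .
\]
Hence $Q/t$ and $Y\tr Q$ are bounded. Since $t\,\partial_tQ(t,\theta)=\partial_\omega Q(t,\omega\theta)|_{\omega=1}$, Cauchy's estimate shows that $\partial_tQ$ is bounded. Also, $|1-t\theta_bx|\le1$ for $0\le x\le2\re(1/\theta_b)$. Every factor in $M$ is therefore a contraction, and $\norm N\le1$.

The first two identities in~\eqref{eq:ids} can be rewritten as
\[
\Theta KQ=\Theta-\partial_tQ+\mathcal D(Y\tr Q),\qquad
\Theta YN=QY+\mathcal DN,\qquad
\Theta YNY\tr=QK+\mathcal D(NY\tr).
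\]
Transposition preserves norms. The first equation shows that $KQ$ and $QK$ are bounded. The second shows that $YN$ and $NY\tr$ are bounded. The third then shows that $YNY\tr$ is bounded. The lemma follows from $\norm{V^{1/2}x}^2=\norm x^2+\norm{Yx}^2$.
\end{proof}

\begin{lemma}\label{lem:crude}
The matrix $Q=Q(1,\mathbf1)$ satisfies $\frac\delta{32}(I+K)^{-2}\preceq Q\preceq2(\delta I+K)^{-1}$.
\end{lemma}

\begin{proof}
Fix $z\in\R^n$. Put $q=(I+L_\tau)^{-1}z$ and $\Gamma=(\delta I+K)/2$. By~\eqref{eq:symm}, $\langle z,q\rangle\ge\langle q,\Gamma q\rangle$. Hence
\[
\tfrac\delta2\norm q^2\le\langle z,q\rangle\le2\langle z,q\rangle-\langle q,\Gamma q\rangle\le\langle z,\Gamma^{-1}z\rangle .
\]
Taking expectations proves the upper bound. It also reduces the lower bound to the inequality $\norm{(I+K)^{-1}z}^2\le16\,\E\norm q^2$.

Generate $\tau$ by sorting independent uniform times $T_b\in[0,1]$. Let $u(t)$ be the iterate after the batches with $T_b<t$, and let $u_{-b}(t)$ be the same iterate with batch $b$ skipped. Then $q_b=z_b-Y_bu_{-b}(T_b)$, and the process $u_{-b}$ is independent of $T_b$. Thus
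\[
\E\norm q^2=\int_0^1\sum_b\E\norm{z_b-Y_bu_{-b}(t)}^2\,dt .
\]
The difference $u(t)-u_{-b}(t)$ is either zero or the image of $Y_b\tr q_b$ under a product of contractions. So $\norm{Y_b(u(t)-u_{-b}(t))}\le2\norm{q_b}$, and the triangle inequality gives
\[
\int_0^1\E\norm{z-Yu(t)}^2\,dt\le9\,\E\norm q^2 .
\]
Finally, $Yu(t)=K\sum_{b:\,T_b<t}P_bq$, so $\norm{(I+K)^{-1}z}\le\norm{z-Yu(t)}+\norm q$. Taking the $L^2$ norm over $t$ and the $T_b$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

Fix $z,w\in\R^n$ of norm at most one. Let $\kappa$ be as in Lemma~\ref{lem:apriori}, and let $|\omega-1|\le\kappa/4$. Consider
\[
u(t,\theta):=Y\tr Q(t,\theta)z+N(t,\theta)Y\tr w,\qquad d_J(t):=\partial_Ju(t,\mathbf1),
\]
and measure the derivatives of order $m$ by
\[
e_m:=\Big(\sum_{|J|=m}\norm{V^{1/2}d_J}_\omega^2\Big)^{1/2}.
\]
We have $u(\omega\rho,\theta)=Y\tr Q(\rho,\omega\theta)z+\omega N(\rho,\omega\theta)Y\tr w$. By Lemma~\ref{lem:apriori}, $\norm{V^{1/2}u(\omega\rho,\theta)}\le C$ for $\rho\in[0,1]$ and $\theta\in\Omega_{\kappa/2}$. Therefore~\eqref{eq:parseval} gives
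\begin{equation}\label{eq:e0}
e_0,e_1,\dots,e_4\le C .
\end{equation}

\paragraph{Step 1: the hierarchy.}
By~\eqref{eq:ids}, $\partial_tu=Y\tr(\Theta z+w)-\sum_b\theta_bA_bu^{(b)}$. Write $\theta=\mathbf1+\xi$ and $\xi^J=\prod_{b\in J}\xi_b$. Then $u=\sum_J\xi^Jd_J$ and $u^{(b)}=\sum_{J\not\ni b}\xi^J(d_J-d_{J\cup b})$. Comparing coefficients yields
\begin{equation}\label{eq:hier}
d_J'+Sd_J=f_J+2\sum_{b\in J}A_bd_J+\sum_{b\notin J}A_bd_{J\cup b}-\sum_{b\in J}A_bd_{J\setminus b},\qquad d_J(0)=0 .
\end{equation}
Here $f_\emptyset=Y\tr(z+w)$, $f_{\{b\}}=Y_b\tr z_b$, and $f_J=0$ for $|J|\ge2$. We abbreviate $d_{\{b\}}$ to $d_b$.

\paragraph{Step 2: the coupling between levels.}
The matrices $\widehat A_b:=V^{-1/2}A_bV^{-1/2}$ satisfy $0\preceq\widehat A_b\preceq\ell I$ and $\sum_b\widehat A_b\preceq I$. For a sum over any set of batches, Cauchy--Schwarz gives
\[
\Big\lVert\sum_b\widehat A_bx_b\Big\rVert^2\le\Big\lVert\sum_b\widehat A_b\Big\rVert\sum_b\langle x_b,\widehat A_bx_b\rangle .
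\]
Consequently, for any vectors $x_J$,
\begin{align}
\sum_{|J|=m}\Big\lVert\sum_{b\notin J}\widehat A_bx_{J\cup b}\Big\rVert^2&\le\sum_{|J|=m+1}\sum_{b\in J}\langle x_J,\widehat A_bx_J\rangle\le(m+1)\ell\sum_{|J|=m+1}\norm{x_J}^2,\label{eq:up}\\
\sum_{|J|=m}\Big\lVert\sum_{b\in J}\widehat A_bx_{J\setminus b}\Big\rVert^2&\le m\ell\sum_{|J|=m-1}\sum_{b\notin J}\langle x_J,\widehat A_bx_J\rangle\le m\ell\sum_{|J|=m-1}\norm{x_J}^2 .\label{eq:down}
\end{align}
Also, $\sum_b\norm{V^{-1/2}f_{\{b\}}}^2\le\ell$. Apply Lemma~\ref{lem:energy} to~\eqref{eq:hier}, sum the squares over $|J|=m$, and use these inequalities with $x_J=V^{1/2}d_J$. We obtain
\[
e_m\le C\big(\sqrt\ell\,\mathbf1_{\{m=1\}}+\ell e_m+\sqrt\ell\,e_{m+1}+\sqrt\ell\,e_{m-1}\big),\qquad m=1,2,3 .
\]
By~\eqref{eq:e0}, $e_1,e_2,e_3\le C\sqrt\ell$. Using the case $m=2$ once more gives
\begin{equation}\label{eq:e12}
e_1\le C\sqrt\ell,\qquad e_2\le C\ell .
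\end{equation}

\paragraph{Step 3: the leading terms.}
Let $v_\emptyset$ and $v_b$ vanish at $t=0$ and solve
\[
v_\emptyset'+Sv_\emptyset=f_\emptyset,\qquad v_b'+Sv_b=f_{\{b\}}-A_bv_\emptyset .
\]
By~\eqref{eq:hier}, the differences $g_\emptyset=d_\emptyset-v_\emptyset$ and $g_b=d_b-v_b$ satisfy
\[
g_\emptyset'+Sg_\emptyset=\sum_bA_bd_b,\qquad g_b'+Sg_b=2A_bd_b+\sum_{j\ne b}A_jd_{\{b,j\}}-A_bg_\emptyset .
\]
Lemma~\ref{lem:energy} and \eqref{eq:up}--\eqref{eq:e12} give first $\norm{V^{1/2}g_\emptyset}_\omega\le C\sqrt\ell\,e_1\le C\ell$, and then
\[
\Big(\sum_b\norm{V^{1/2}g_b}_\omega^2\Big)^{1/2}\le C\big(\ell e_1+\sqrt\ell\,e_2+\sqrt\ell\,\norm{V^{1/2}g_\emptyset}_\omega\big)\le C\ell^{3/2}.
\]
The $P_b$ have orthogonal ranges and $\norm{Y_bV^{-1/2}}\le\sqrt\ell$. It follows that
\begin{equation}\label{eq:force}
\Big\lVert\sum_bP_bYd_b\Big\rVert_\omega\le C\ell,\qquad\Big\lVert\sum_bP_bY(d_b-v_b)\Big\rVert_\omega\le C\ell^2 .
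\end{equation}

\paragraph{Step 4: returning to $Q$.}
Define
\[
F(t):=\sum_bP_bK\,\partial_bQ(t,\mathbf1),\qquad F_1(t):=\int_0^t\bdiag\big(Ke^{-(t-s)K}\big)e^{-sK}\,ds .
\]
At $\theta=\mathbf1$, the first identity in~\eqref{eq:ids} reads $\partial_tQ=I-KQ+F$. Hence
\begin{equation}\label{eq:duhamel}
Q-Q_0=\int_0^1e^{-(1-t)K}F(t)\,dt,\qquad Q-Q_0-Q_1=\int_0^1e^{-(1-t)K}(F-F_1)(t)\,dt .
\end{equation}
Since $\partial_tN=I-Y\tr QY$, we have
\begin{equation}\label{eq:F}
\sum_bP_bYd_b(t)=F(t)z-\int_0^tF(s)Kw\,ds .
\end{equation}
Next, $Yv_\emptyset=(I-e^{-tK})(z+w)$, so $v_b'+Sv_b=Y\tr P_b\big(e^{-tK}z-\int_0^te^{-sK}Kw\,ds\big)$. Solving this equation and using $Ye^{-tS}Y\tr=Ke^{-tK}$ shows that~\eqref{eq:F} also holds with $(d_b,F)$ replaced by $(v_b,F_1)$.

Let $(\Phi,\gamma)$ be either $(F,\ell)$ or $(F-F_1,\ell^2)$, and let $x\in\R^n$ be a unit vector. Apply~\eqref{eq:force} with $(z,w)=(x,0)$ and with $(z,w)=(0,x)$. This bounds the $\norm\cdot_\omega$ norms of $\Phi(t)x$ and of $\int_0^t\Phi(s)Kx\,ds$ by $C\gamma$. Integration from $0$ increases $\norm\cdot_\omega$ by a factor of at most $|\omega|$. Therefore
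\[
\psi(t):=\int_0^t\Phi(s)(I+K)x\,ds
\]
satisfies $\psi(0)=0$ and $\norm\psi_\omega\le C\gamma$ for all $|\omega-1|\le\kappa/4$. Lemma~\ref{lem:smooth} and~\eqref{eq:duhamel} now give both claims.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following form of the resolvent identity. If $A$ and $A_0$ are invertible and $D:=A_0^{-1}(A-A_0)A_0^{-1}$, then
\begin{equation}\label{eq:inv}
A^{-1}-A_0^{-1}=-D+D\,(A_0A^{-1}A_0)\,D .
\end{equation}

\paragraph{Step 1: inverting the one-epoch estimate.}
By~\eqref{eq:scalar}, $\frac12(I+K)\preceq Q_0^{-1}\preceq I+K$, and these matrices commute. Lemma~\ref{lem:crude} therefore gives $\norm{Q_0Q^{-1}Q_0}\le128/\delta$. By~\eqref{eq:inv} and Proposition~\ref{prop:one}, the matrix $E:=Q^{-1}-Q_0^{-1}$ satisfies
\begin{equation}\label{eq:E}
\norm E\le C\ell,\qquad\norm{E+Q_0^{-1}Q_1Q_0^{-1}}\le C\ell^2 .
\end{equation}
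Only the first of these bounds is used in this proof. With~\eqref{eq:scalar}, it shows that $\norm{Q^{-1}-K}\le C$.

We now have both $Q^{-1}\succeq K-CI$ and $Q^{-1}\succeq\frac12K+\frac\delta2I$. Take the convex combination in which the multiples of $I$ cancel. This gives $Q^{-1}\succeq(\frac12+c)K$. After adjusting $c\in(0,1)$, we conclude that
\begin{equation}\label{eq:gap}
0\preceq\widehat K:=Q^{1/2}KQ^{1/2}\preceq(2-c)I .
\end{equation}

\paragraph{Step 2: powers of the epoch map.}
Let $R:=I-KQ$ and $R_0:=I-KQ_0=e^{-K}$, and define
\[
H_k:=\sum_{i=0}^{k-1}QR^i,\qquad H_k^0:=\sum_{j=0}^{k-1}Q_0R_0^j=\int_0^ke^{-tK}dt .
\]
By~\eqref{eq:rec}, $y-X\bar\beta_k=R^k(y-X\beta_0)$, and so
\begin{equation}\label{eq:Hk}
\bar\beta_k=\beta_0+\tfrac hnX\tr H_k(y-X\beta_0),\qquad\gf(t_k;y)=\beta_0+\tfrac hnX\tr H_k^0(y-X\beta_0).
\end{equation}
We claim that
\begin{equation}\label{eq:ritt}
\norm{QR^i(I-R)^m}+\norm{R^i(I-R)^m}\le\frac C{(i+1)^m},\qquad i\ge0,\quad m=0,1,2 .
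\end{equation}
For the first term, use $QR^i(I-R)^m=Q^{1/2}(I-\widehat K)^i\widehat K^mQ^{1/2}$, together with~\eqref{eq:gap} and $\norm Q\le2/\delta$. For the second, use $R=(Q^{-1}-K)Q$. This gives $\norm R\le C$, which covers $i=0$, and it reduces the case $i\ge1$ to the first term with $i-1$ in place of $i$.

Fix $k$, put $U:=K+I/k$, and let
\[
a_i:=UQR^i=R^i(I-R)+QR^i/k .
\]
The partial sums $\sum_{i<m}a_i=I-R^m+H_m/k$ have norm at most $C$ for $m\le k$. Since $a_i-a_{i+1}=a_i(I-R)$, \eqref{eq:ritt} also gives
\[
\norm{a_i}\le C/k,\qquad\norm{a_{i+1}-a_i}\le C/k^2\qquad\text{for }i\ge(k-1)/2 .
\]
The matrices $a_j^0:=UQ_0R_0^j=Q_0R_0^jU$ obey the same three bounds, because $0\preceq R_0\preceq I$ and $\norm{Q_0}\le1$.

\paragraph{Step 3: summing over epochs.}
For small $x$, we have $\sum_ix^iQR^i=((1-x)Q^{-1}+xK)^{-1}$, and likewise for $Q_0$. Subtract the two series using the resolvent identity, divide by $1-x$, and compare the coefficients of $x^{k-1}$. This gives
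\[
H_k-H_k^0=-\sum_{i+j=k-1}QR^iEQ_0R_0^j,\qquad U(H_k-H_k^0)U=-\sum_{i+j=k-1}a_iEa_j^0 .
\]
Let $m=\lfloor(k-1)/2\rfloor$ and $s_i=a_0+\dots+a_i$. Summation by parts gives
\[
\sum_{i=0}^ma_iEa^0_{k-1-i}=s_mEa^0_{k-1-m}+\sum_{i=0}^{m-1}s_iE\big(a^0_{k-1-i}-a^0_{k-2-i}\big).
\]
By Step 2, this has norm at most $C\norm E/k$. The terms with $i>m$ are bounded in the same way, using the partial sums of $a_j^0$ and the differences of $a_i$. Hence
\begin{equation}\label{eq:key}
\norm{U(H_k-H_k^0)U}\le C\ell/k .
\end{equation}

\paragraph{Step 4: the regularizer.}
We have $H_k=Q^{1/2}\pi_k(\widehat K)Q^{1/2}$, where $\pi_k(x)=\sum_{i<k}(1-x)^i$. On $[0,2-c]$,
\[
\frac{c}{x+1/k}\le\pi_k(x)\le k .
\]
For the lower bound, use $(1-x)^k\le1/(1+kx)$ if $x\le1$, and $|1-x|^k\le1-c$ if $x>1$. Thus $H_k$ is symmetric positive definite, and
\begin{equation}\label{eq:Hbounds}
\frac\delta{2k}I\preceq H_k^{-1}\preceq C(K+Q^{-1}/k)\preceq CU,\qquad\tfrac12U\preceq(H_k^0)^{-1}\preceq U,
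\end{equation}
where the last two inequalities come from~\eqref{eq:scalar}.

Apply~\eqref{eq:inv} with $A=H_k$ and $A_0=H_k^0$, which commutes with $U$. Then $\norm D\le C\ell/k$ by~\eqref{eq:key}, and $\norm{A_0A^{-1}A_0}\le C\norm{U^{-1}}\le Ck$ by~\eqref{eq:Hbounds}. Since $\ell\le1$,
\begin{equation}\label{eq:Ek}
E_k:=H_k^{-1}-(H_k^0)^{-1}\quad\text{satisfies}\quad\norm{E_k}\le C\ell/k .
\end{equation}
Set $\Lambda_k:=(hH_k)^{-1}-G$. Then $\Lambda_k-\Lambda(t_k)=E_k/h$, and~\eqref{eq:main} follows from~\eqref{eq:Hk}.

Finally, set $\zeta_k:=(H_k^0)^{-1}(H_k-H_k^0)(y-X\beta_0)$. The identity in~\eqref{eq:labels} follows from~\eqref{eq:Hk}. The bound follows from~\eqref{eq:key}, because $\norm{(H_k^0)^{-1}U^{-1}}\le1$ and $U^{-1}=k(I+t_kG)^{-1}$.\qed

\subsection{Proofs of Corollary~\ref{cor:Z}, Proposition~\ref{prop:sharp} and Remark~\ref{rmk:gd}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:Z}]
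The ranges agree by Lemma~\ref{lem:Q}, since $Q\succ0$. The non-zero eigenvalues of $hZ=Y\tr QY$ are those of $\widehat K$. By~\eqref{eq:gap}, $I-hZ$ is a strict contraction on $\Range(X\tr)$. This subspace contains every $\bar\beta_k-\beta_0$, so~\eqref{eq:rec} converges.

By~\eqref{eq:Hbounds} and~\eqref{eq:Ek}, each of $H_k^{-1}$ and $(H_k^0)^{-1}$ is at most $1+C\ell$ times the other in the Loewner order. The same therefore holds for $H_k$ and $H_k^0$. Taking $y=0$ in~\eqref{eq:Hk} shows that
\begin{equation}\label{eq:powers}
I-(I-hZ)^k=Y\tr H_kY,\qquad I-e^{-t_kW}=Y\tr H_k^0Y,
\end{equation}
which proves the matrix inequalities. The claim about eigenvalues follows from the case $k=1$ and the min-max principle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) By Lemma~\ref{lem:Q} and~\eqref{eq:scalar},
\[
P_b(Q-Q_0)P_b=P_b(I-Q_0)P_b\succeq\tfrac12P_bK(I+K)^{-1}P_b=\tfrac12P_bYV^{-1}Y\tr P_b .
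\]
Maximizing over $b$ gives $\ell/2\le\norm{Q-Q_0}=\norm{QEQ_0}\le(2/\delta)\norm E$. Since $\Lambda_1-\Lambda(t_1)=E/t_1$, this is the lower bound. If $X$ has rank $n$, then $X\tr$ is injective, so the identity in~\eqref{eq:main} determines $\Lambda_1$.

(ii) In Example~\ref{ex:two}, take $a_1=\varepsilon$ and $a_2=\varepsilon/(\varepsilon-1)\le2$. Then $Z=0$, while~\eqref{eq:main} would give $hZ=\frac1nX\tr(G+\Lambda_1)^{-1}X>0$. If $\varepsilon>2$, the second entry of $\widetilde X$ is non-zero, so $\Range(\widetilde X\tr)\not\subseteq\Range(Z)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:gd}]
Full-batch gradient descent satisfies~\eqref{eq:Hk} with $H_k$ replaced by $f(K)$, where $f(x)=(1-(1-x/B)^{Bk})/x$ and $f(0)=k$. Let $x>0$ be an eigenvalue of $K$. Consider the auxiliary problem with $p=1$ and $B$ identical one-sample batches, each with $A_b=x/B$. It satisfies~\eqref{eq:step}, because $x\le\norm S\le B(2-\delta)$. Its batch leverage is $x/(B(1+x))\le\ell$, because $S\preceq B\ell V$.

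In the auxiliary problem, the all-ones vector is an eigenvector of $H_k$ by symmetry, and its eigenvalue is $f(x)$ by~\eqref{eq:powers}. So~\eqref{eq:Ek} gives
\[
\big|1/f(x)-x/(1-e^{-kx})\big|\le C\ell/k .
\]
At $x=0$ the difference is zero. Hence $\norm{f(K)^{-1}-(H_k^0)^{-1}}\le C\ell/k$ in the original problem. The claim follows from~\eqref{eq:Ek} and the triangle inequality.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:risk}}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Delta:=\bar\beta_\infty-\widehat\beta_\infty\in\Range(X\tr)$ and $a:=Q(r-X\Delta)$. By~\eqref{eq:rec}, $X\tr a=0$. Thus $Ka=Kr=0$, so $Q_0a=a$ and $Q_0r=r$. It follows that $r-X\Delta=Q^{-1}a=a+Ea$. Projecting onto $\Range(X)$ and its orthogonal complement gives
\[
X\Delta=-XX^\dagger Ea,\qquad r-a=(I-XX^\dagger)Ea .
\]
Moreover, $\langle a,r\rangle=\langle a,Q^{-1}a\rangle\ge\frac\delta2\norm a^2$, so $\norm a\le C\norm r$. Now~\eqref{eq:E} gives $\norm{X\Delta}+\norm{r-a}\le C\ell\norm r$, and then
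\[
\norm{X\Delta-XX^\dagger Q_0^{-1}Q_1r}\le C\ell^2\norm r .
\]
Since $e^{-sK}r=r$, we have $Q_1r=\int_0^1e^{-(1-t)K}\bdiag(I-e^{-tK})\,r\,dt$. Also, $XX^\dagger Q_0^{-1}=\frac hnX(I-e^{-S})^\dagger X\tr$. The substitution $s=ht$ identifies $XX^\dagger Q_0^{-1}Q_1r$ with $X\Delta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By~\eqref{eq:Hk}, $\Var(\bar\beta_k)=\sigma^2(h/n)^2\norm{\Sigma^{1/2}X\tr H_k}_F^2$, and the same formula holds for gradient flow with $H_k^0$. We have
\[
H_k=H_k^0(I-E_kH_k),\qquad H_k^0=H_k(I+E_kH_k^0).
\]
By~\eqref{eq:Hbounds} and~\eqref{eq:Ek}, both factors in parentheses have norm at most $1+C\ell$. Since $\ell\le1$, this proves the variance bounds.

By~\eqref{eq:powers}, $\E_\eta\gf_k-\E_\eta\bar\beta_k=Y\tr(H_k-H_k^0)Y(\beta_0-\beta_*)$. For every $x$, we have $\norm{U^{-1}Yx}=\sqrt k\,\norm{\varphi(t_kW)x}$. So~\eqref{eq:key} gives, for all vectors $x,x'$,
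\[
\big|\langle x',Y\tr(H_k-H_k^0)Yx\rangle\big|\le C\ell\,\norm{\varphi(t_kW)x'}\,\norm{\varphi(t_kW)x}.
\]
Take $x=\beta_0-\beta_*$ and $x'=\Sigma^{1/2}v$, and maximize over unit vectors $v$. The bias bound then follows from the triangle inequality.

Finally, $\Delta$ is the unique solution in $\Range(X\tr)$ of $X\tr QX\Delta=X\tr Qr$. It is therefore linear in $r=(I-XX^\dagger)\eta$. By Theorem~\ref{thm:limit}, $\Delta=X^\dagger T(I-XX^\dagger)\eta$ for a matrix $T$ with $\norm T\le C\ell$. This vector has mean zero and is uncorrelated with $X^\dagger\eta$, the random part of $\widehat\beta_\infty$. Hence
\[
0\le\mathcal R(\bar\beta_\infty)-\mathcal R(\widehat\beta_\infty)=\E_\eta\norm{\Sigma^{1/2}\Delta}^2\le C\ell^2\sigma^2\norm{\Sigma^{1/2}X^\dagger}_F^2=C\ell^2\Var(\widehat\beta_\infty).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

We use the following bound of Koltchinskii and Lounici~\cite{KL}. Let $\widehat\Gamma$ be the sample covariance of $m$ i.i.d.\ $N(0,\Gamma)$ vectors, where $\norm\Gamma\le1$ and $\operatorname{Tr}\Gamma=d$. For $\nu\ge1$, with probability at least $1-e^{-\nu}$,
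\[
\norm{\widehat\Gamma-\Gamma}\le C_1\Big(\sqrt{\tfrac{d+\nu}m}+\tfrac{d+\nu}m\Big),
\]
where $C_1$ is an absolute constant.

Put $\Sigma_h=\Sigma+h^{-1}I$. The rows of $X\Sigma_h^{-1/2}$ have covariance $\Gamma=\Sigma\Sigma_h^{-1}$, with $\norm\Gamma\le1$ and trace $d_h$. Apply the bound to each batch, with $\nu+\log B$ in place of $\nu$. By a union bound, with probability at least $1-e^{-\nu}$,
\[
\max_b\tfrac1n\norm{X_b\Sigma_h^{-1/2}}^2\le C_2\Big(\frac1B+\frac{d_h+\log B+\nu}n\Big)
\]
for an absolute constant $C_2$.

Since $\ell\le1$, we may assume that $(d_h+\nu)/n$ is below a small absolute constant. Applying the bound to the whole sample then gives, with probability at least $1-e^{-\nu}$,
\[
\Sigma_h^{-1/2}(W+h^{-1}I)\Sigma_h^{-1/2}=I+\widehat\Gamma-\Gamma\succeq\tfrac12I .
\]
On this event, $\ell\le\frac2n\max_b\norm{X_b\Sigma_h^{-1/2}}^2$. Intersecting the two events completes the proof.\qed

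\end{document}
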